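\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{Communication and Memory Lower Bounds for\\ Distribution Testing with Unrestricted Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds for distribution testers that may return to their samples. The samples sit on a path or a tree of machines, and the only restriction is that each link carries at most $C$ bits in total. This model contains multi-pass streaming, two-way read-write access to the data, and fully interactive blackboard protocols. We obtain two results. (1) For every testing problem with a fixed null distribution, low-degree hardness implies unconditional hardness. If functions of samplewise degree $2D$ fail on $M$ samples, then every path protocol on $M/200$ samples needs $C\ge D/2-O(\log M)$, even with quantum communication. This gives multi-pass lower bounds for planted constraint satisfaction, Goldreich's generator and non-Gaussian component analysis. (2) For testing uniformity on $\F_2^n$ against a hidden hyperplane, the optimal number of samples on a tree is $2^{\tilde\Theta(n/\sqrt C)}$ throughout the range $n\ll C\le n^2$. In particular, polynomially many samples require $C=\Omega(n^2/\log^2 n)$, whatever the number of rounds.
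\end{abstract}

\section{Introduction}

\subsection{Background}

A distribution tester receives independent samples and decides whether they come from a reference distribution. Diakonikolas, Gouleakis, Kane and Rao~\cite{DGKR19} asked what this costs when memory or communication is scarce. Their lower bounds assume that the tester never goes back to a sample. Their first two open problems ask for bounds without this assumption, for blackboard protocols and for streaming algorithms. The difficulty they identify is common to all testing problems: on a second visit, a sample is no longer independent of what the algorithm knows.

For one pass, there are general criteria under which a problem needs large memory or many samples~\cite{GRT18,PGVSV26}. For several passes, the testing lower bounds that we know of concern particular problems or particular kinds of planted structure~\cite{BGLWWZ24,FMW25,LL25,GHPS26}. Meanwhile, a large literature proves \emph{low-degree} and \emph{statistical query} lower bounds for testing~\cite{FGRVX17,DKS17,Hop18,BBHLS21}, which are usually read as evidence of computational hardness. We show that such bounds imply unconditional memory and communication lower bounds, with no restriction on interaction.

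\paragraph{Computational Models}
In a \emph{tree network}, machines occupy the nodes of a tree of maximum degree three. They hold $N$ samples in total, at most $s$ each. Unless stated otherwise, $s=1$. Local memory and computation are free, and neighbors may talk for any number of rounds. The \emph{load} $C$ is the largest total number of bits carried by one link. In a \emph{path network} the tree is a path. Path networks can simulate all of the following (Lemma~\ref{lem:sim}):
\begin{itemize}
\item a $p$-pass streaming algorithm with $m$ bits of memory, with load $O(pm)$;
\item an $m$-bit controller that moves in both directions over the samples, writes arbitrary notes next to them, and visits each at most $v$ times, with load $O(vm)$;
\item an arbitrary $B$-bit blackboard protocol, as in the general model of~\cite{DGKR19}, with load $O(B)$.
\end{itemize}
The total communication may be as large as $NC$, and a link may carry many whole samples.

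\subsection{Our Contributions}

\begin{enumerate}
\item \emph{Low-degree hardness implies hardness for all networks of small load} (Theorem~\ref{thm:main}). Call a function degree-$d$ if it is a sum of terms that each depend, in an arbitrary way, on at most $d$ samples. Suppose that degree-$2D$ functions fail to detect the alternative from $M$ samples. Then a path network that detects it from $N\le M/200$ samples has
\[
2C+s+\log N\ \ge\ D-3 .
\]
Trees lose a factor $O(\log N)$ in $C$. The theorem needs no noise, symmetry or bound on likelihood ratios, and it holds for quantum networks.

\item \emph{Consequences for specific problems} (Section~\ref{ssec:apps}). Consider a planted constraint satisfaction problem on $n$ variables, or non-Gaussian component analysis in dimension $n$, in which the signal first appears at order $r\ge3$. Detection requires
\[
C+s+\log N=\Omega\big(n\,(n/N)^{2/(r-2)}\big).
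\]
Thus Goldreich's generator with stretch $c\,n^{\gamma+(1-\gamma)r/2}$ fools all algorithms with $pm\le n^\gamma$. The result of~\cite{GKR20} covers one pass and stretch about $n^{(1-\gamma)r/36}$. It also follows that beating a random assignment for Max-3SAT or Max-3LIN needs $pm=\Omega(n)$, even on i.i.d.\ streams.

\item \emph{A nearly tight tradeoff at superlinear load} (Theorems~\ref{thm:upper} and~\ref{thm:hyper}). The bounds in item 2 are at most linear in the number of hidden bits. For uniformity on $\F_2^n$ against a hidden hyperplane we go further. For $n\ll C\le n^2$, the optimal sample size on trees satisfies
\[
\Omega\Big(\frac n{\sqrt C}\Big)\ \le\ \log N\ \le\ O\Big(\frac n{\sqrt C}\log\frac{2n}{\sqrt C}+\log n\Big).
\]
As a consequence, learning parities with two-way read-write access requires $vm=\Omega(n^2/\log^2N)$ for all $N\le2^{c\sqrt n}$ and every number of visits $v$.
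\end{enumerate}

Table~\ref{tab} collects these results. They concern problems whose alternatives have hidden structure. They give nothing new for unstructured uniformity testing, where a degree-two statistic already has optimal sample complexity.

\begin{table}[ht]\centering\small
\begin{tabular}{l|c|l}
\textbf{Problem}&\textbf{Bound}&\textbf{Model}\\\hline
Hard for degree $2D$ at $200N$ samples&$C+\log N=\Omega(D)$&paths, classical or quantum\\
Planted constraints of order $r$&$C+\log N=\Omega(n(n/N)^{2/(r-2)})$&paths, classical or quantum\\
Hidden hyperplane in $\F_2^n$&$\log N=\tilde\Theta(n/\sqrt C)$&trees, classical
\end{tabular}
\caption{Summary of results for one sample per machine.}\label{tab}
\end{table}

\subsection{Overview of our Approach}

\paragraph{Hyperplane Testing Algorithm}
As in the algorithm of Blum, Kalai and Wasserman~\cite{BKW03}, we build a linear dependency by cancelling one block of coordinates at a time. Interaction lets us cancel $w$ coordinates at load $O(w^2)$. We look at only those $w$ coordinates of $O(w)$ vectors, choose a few combinations, and fetch their other coordinates later.

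\paragraph{The General Lower Bound}
We expand the likelihood ratio over subsets of the samples. Small subsets are controlled by the hypothesis. Large subsets are grouped by the first machine at which they reach size $d$, a decomposition taken from the work of Forbes and Kelley on pseudorandom generators~\cite{FK18}. Within a group, the terms to the right of that machine add up to a probability density. This part is harmless, even if the machines on the right have learned the hidden parameter. The part on the left has degree about $d$. For a typical parameter, it has correlation about $2^{-d}$ with any fixed bounded function. Only $4^C$ functions are relevant to one link, so the whole group is negligible.

\paragraph{The Hyperplane Lower Bound}
We show that each answer is almost as likely under a random hyperplane $\theta^\perp$ as under the uniform distribution. The basic object is the function $2^{\dim V}\one[\theta\perp V]$ for a subspace $V$. It has mean one, and the product of two such functions dominates the function of the sum of the two subspaces. We climb a balanced decomposition of the tree, bounding likelihood ratios from below by these functions.

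The dimension could double at each level, so we keep only the predictable part of the subspace. The main step is to show that this part is small. For that, we run \emph{the same protocol} on samples orthogonal to $J$ hidden vectors, with $J$ as large as a constant times $n$. Each retained dimension then multiplies a probability by $2^J$, and no probability can exceed one. The usable value of $J$ falls by $O(\sqrt C+\log N)$ per level, which gives the tradeoff.

\subsection{Related work}

\paragraph{Testing with Limited Memory.}
Canonne and Yang~\cite{CY24} simplified and extended the algorithms of~\cite{DGKR19}. Li and Lyu~\cite{LL25} proved multi-pass lower bounds for unstructured uniformity testing. Multi-pass bounds are also known for the coin and needle problems~\cite{BGLWWZ24}, for Max-Cut~\cite{FMW25}, and for planted bicliques and sparse signals~\cite{GHPS26}. Garg, Kothari and Raz~\cite{GKR20} proved one-pass bounds for detecting a subspace and for Goldreich's generator. Pensia et al.~\cite{PGVSV26} gave a general one-pass criterion. Under regularity assumptions it yields nearly quadratic memory bounds for non-Gaussian component analysis, which exceed ours in the one-pass case.

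\paragraph{Learning with Limited Memory.}
Raz~\cite{Raz16} proved that one-pass parity learning needs quadratic memory or exponentially many samples. This was extended to extractor matrices~\cite{GRT18}, to two passes~\cite{GRT19}, to constantly many passes~\cite{LTWY23}, and recently to polynomially many passes~\cite{PLB26}. For \emph{learning} with read-only passes in a fixed order, the bound of~\cite{PLB26} is stronger than ours, since it does not deteriorate with $\log N$. Our bound holds for testing and for arbitrary interaction, where Theorem~\ref{thm:upper} shows that such a loss is unavoidable on trees. Our greedy choice of subspaces follows~\cite{Raz16} and resembles the density-restoring partitions of~\cite{GLMWZ16}. Bounding likelihood ratios from one side is the corruption method~\cite{Razb92}.

\paragraph{Low-Degree and Statistical Query Bounds.}
Our notion of degree is the samplewise degree of Brennan et al.~\cite{BBHLS21}, who relate it to statistical dimension. Steinhardt, Valiant and Wager~\cite{SVW16} simulate communication by statistical queries, at a cost exponential in the number of bits sent about one sample. For planted constraints, our tradeoff has the same form as the sum-of-squares degree bound of~\cite{KMOW17}. The special case of noisy linear constraints is close to the results of~\cite{HLV18,FK18} on bounded independence plus noise. Our argument assumes neither of these two properties.

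\subsection{Organization}
Section~\ref{sec:prelim} gives definitions and basic facts about networks. Section~\ref{sec:alg} presents the hyperplane tester. Section~\ref{sec:general} proves the general lower bound and its applications. Section~\ref{sec:hyper} proves the hyperplane lower bound, and Section~\ref{sec:conc} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Notation}
Logarithms are in base two, and $\|X\|_q=(\E|X|^q)^{1/q}$. We assume $C\ge1$ and put $H=\lceil5\log(2N)\rceil$.

\smallskip\noindent{\bf Distribution Testing}
A \emph{testing problem} consists of a null distribution $\mu$, alternatives $P_\theta$, and a prior on $\theta$. The $N$ samples are i.i.d.\ from $\mu$, or i.i.d.\ from $P_\theta$ for one random $\theta$. If a protocol answers ``YES'' with probability $a_0$ under $\mu$ and $a(\theta)$ under $P_\theta$, its \emph{advantage} is $|\E_\theta a(\theta)-a_0|$. A tester with error at most $1/3$ has advantage at least $1/3$.

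We assume that $g_\theta=dP_\theta/d\mu-1$ lies in $L^2(\mu)$. For independent $\theta,\theta'$ from the prior, let
\[
\rho=\rho(\theta,\theta')=\E_\mu[g_\theta g_{\theta'}].
\]

\begin{definition}[Hardness]
A testing problem is \emph{$(M,D)$-hard} if $\|\rho\|_{2j}\le2j/M$ for $j=1,\dots,D$.
\end{definition}

Both standard forms of evidence for hardness imply this condition.

\begin{fact}\label{fact:hard}
A problem is $(M,D)$-hard in each of the following cases.
\begin{enumerate}
\item[(i)] $M\ge2D$ is an integer, and every degree-$2D$ function $f$ of $M$ samples, with mean $0$ and variance $1$ under the null, has $\E_\theta\E_{P_\theta}f\le1$.
\item[(ii)] For some $\chi\ge1/M$, we have $|\rho|\le\chi$ always and $\Prob[|\rho|>1/M]\le(\chi M)^{-2D}$.
\end{enumerate}
\end{fact}
\begin{proof}
(i) Expand $\E_\theta\prod_t(1+g_\theta(z_t))$ over subsets of the samples. Different subsets give orthogonal terms, and a subset of size $j$ gives a term of squared norm $\E\rho^j$. So the hypothesis says that $\sum_{j=1}^{2D}\binom Mj\E\rho^j\le1$, and all summands are nonnegative; see also~\cite{BBHLS21}. Now use $\binom M{2j}\ge(M/2j)^{2j}$.

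(ii) Here $\E\rho^{2D}\le2M^{-2D}$, so $\|\rho\|_{2j}\le2/M$ for all $j\le D$.
\end{proof}

\begin{definition}[Hyperplane Testing]
Here $\mu$ is uniform on $\F_2^n$, the vector $\theta\ne0$ is uniform, and $P_\theta$ is uniform on $\theta^\perp$.
\end{definition}
This is uniformity testing at $\ell_1$ distance one with a structured alternative. Without constraints, $n+O(1)$ samples suffice.

\smallskip\noindent{\bf Networks}
In a classical protocol one machine is active at a time, starting with a designated root. The active machine sends one bit to a neighbor of its choice, which becomes active. The root may instead stop and answer. Each action depends on the machine's samples, its own history, and shared randomness. The \emph{transcript} of a link is the string of bits that crossed it. The load is the worst-case length of a transcript. Sending an $m$-bit message takes fewer than $2m$ crossings.

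In a quantum protocol, the machines start from a joint finite-dimensional state that is independent of the samples. They apply local unitaries depending on their samples and send qubits on a fixed schedule, at most $C$ per link. At the end the root measures one qubit.

A machine with no samples and degree at most two can be merged into a neighbor. We therefore assume that there are at most $2N$ machines.

\begin{lemma}\label{lem:sim}
Path networks simulate the three models of Section~1.1 with the loads stated there. Quantum path networks simulate $p$-pass algorithms with $m$ qubits of memory, with load $2pm$.
\end{lemma}
\begin{proof}
For streaming, send the memory down the path and back once per pass. For two-way access, let each machine store the notes next to its sample, and let the controller's state follow the head. For a blackboard protocol, make one round trip per bit. The outward trip collects the bit from the speaker, and the return trip delivers it to everyone.
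\end{proof}

A \emph{piece} is a connected set $I$ of machines, and $z_I$ denotes its samples. For a deterministic protocol, let $\tau_I(z)$ consist of the transcripts of the links leaving $I$, together with the answer if $I$ contains the root.

\begin{lemma}[Cut and Paste]\label{lem:swap}
Suppose $\tau_I(z)=\tau_I(z')$. On the input that equals $z$ in $I$ and $z'$ elsewhere, the machines in $I$ behave as on $z$ and the others behave as on $z'$.
\end{lemma}
\begin{proof}
Each component outside $I$ is joined to $I$ by one link. When control leaves through a link, it can only return through that link. So the behavior of $I$, and of each outside component, is determined by its samples and the strings it receives on its boundary links. By induction on time, these strings follow the common transcripts.
\end{proof}

\begin{lemma}[Balanced Splitting]\label{lem:split}
The tree can be split recursively into single machines, deleting one link at each step, so that the recursion has depth at most $H$ and at most four links leave any piece. Moreover, the machines can be ordered so that at most $H$ links leave any prefix.
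\end{lemma}
\begin{proof}
Suppose a piece has at least two machines and at most three boundary links. Delete the link from a centroid to its largest branch. Each part has at most $3/4$ of the machines and at most four boundary links.

Suppose a piece has four boundary links. The smallest subtree containing these links has four leaves, and hence two branching nodes. Delete a link between the two. Each part then has three boundary links.

A step of the second kind always follows one of the first kind, so the depth is at most $2\log_{4/3}(2N)\le H$. Order the machines as the leaves of the recursion. A link that leaves a prefix was deleted from a piece that meets both the prefix and its complement. Such pieces form a chain, so there are at most $H$ of them.
\end{proof}

\section{Communication Efficient Hyperplane Testing}\label{sec:alg}

Fix an integer $w$ with $\sqrt n\le w\le n$, and put $h=\lceil n/w\rceil$ and $q=\lceil w/h\rceil$. Divide the first $n-1$ coordinates into blocks $1,\dots,h$ of size at most $w$. Block $h+1$ is the last coordinate.

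A \emph{unit of level $0$} is a path of $q$ machines, each with one sample. A \emph{unit of level $i\ge1$} has a \emph{spine}, which is a path of $h+1$ machines without samples. Each spine machine is linked to the head of its own unit of level $i-1$. The \emph{head} of a unit is the first machine of its path or spine.

Every unit represents $q$ linear combinations of its samples, which at level $0$ are the samples themselves. At higher levels, each spine machine stores the coefficients to be applied to the vectors of its subunit. To \emph{fetch} a block from a unit, we fetch it from all subunits and accumulate the $q$ combinations along the spine towards the head.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm} \textsc{Tree-Hyperplane-Trial}$(n,w)$\\
Input: One unit of level $h$, holding $q(h+1)^h$ samples.\\
Output: A bit that is biased towards $0$ if the samples lie in a hyperplane.
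\begin{enumerate}
\item Apply a shared uniformly random invertible linear map to all samples.
\item For $i=1,\dots,h$, do the following in every unit of level $i$.
\begin{enumerate}
\item Fetch block $i$ from every subunit and forward the results to the head.
\item The head chooses $q$ linearly independent coefficient vectors whose combinations of these $(h+1)q$ vectors vanish on block $i$. It sends the coefficients down the spine.
\end{enumerate}
\item Fetch and output the last coordinate of the first vector of the top unit.
\end{enumerate}}}
\medskip

\begin{theorem}\label{thm:upper}
For $\sqrt n\le w\le n$ and $h=\lceil n/w\rceil$, a tree network with load $O(w^2)$ and $O(w(h+1)^h)$ samples solves hyperplane testing with error at most $1/3$, under the null and under every $\theta\ne0$.
\end{theorem}
\begin{proof}
Step 2(b) is possible because $(h+1)q-w\ge q$. Subunits hold disjoint samples. By induction, the $q$ combinations in each unit therefore have linearly independent coefficient vectors over the original samples. So the output is the last coordinate of the sum of a nonempty set of samples. This set depends only on the first $n-1$ coordinates, and on those coordinates the sum is zero.

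\emph{Completeness.} Under $\mu$, the last coordinates are independent fair bits, independent of everything else. The output is a fair bit.

\emph{Soundness.} After Step 1, the normal $\theta$ of the hyperplane is uniform among nonzero vectors. With probability more than $1/2$ we have $\theta_n=1$, and then the output is $0$. If $\theta_n=0$, the output is again a fair bit. So the output is $0$ with probability at least $3/4$. A constant number of independent trials, on disjoint copies of the network, separates the two cases.

\emph{Communication.} Each block is fetched at most once across a given link, for a total of $O(qn)=O(w^2+n)=O(w^2)$ bits. A spine link also carries $O((h+1)q(w+q))$ bits in Step 2 of its own unit. This is $O(w^2)$ because $(h+1)q=O(w+h)=O(w)$.
\end{proof}

\section{Communication and Memory Lower Bounds for General Testing Problems}\label{sec:general}

This section establishes our main theorem.

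\begin{theorem}\label{thm:main}
Consider an $(M,D)$-hard problem, and a classical or quantum path network with load $C$, with $N\le M/22$ samples and at most $s\le D$ samples per machine. Then
\[
\Big(\E_\theta\big(a(\theta)-a_0\big)^2\Big)^{1/2}\ \le\ \sqrt{2N/M}+N\,2^{2C+s-D}.
\]
In particular, if $N\le M/200$ and the advantage is at least $1/4$, then $2C+s+\log N\ge D-3$. For tree networks, both statements hold with $CH$ in place of $C$.
\end{theorem}

Since the bound is in mean square, it also rules out predicting any Boolean function of $\theta$ much better than a constant guess does.

\subsection{Background from Communication Complexity}

Let $F(z)\in[0,1]$ be the probability that the protocol answers ``YES'' on the samples $z$. The following factorization is standard; the quantum case goes back to~\cite{Yao93,Kre95,LS09}.

\begin{lemma}\label{lem:factor}
Divide the machines into two groups joined by $e$ links, and let $x$ and $y$ be the samples of the two groups. For a deterministic or quantum protocol,
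\[
F(x,y)=\sum_{i=1}^{4^{Ce}}\langle u_i(x),v_i(y)\rangle,
\]
where all $u_i(x)$ and $v_i(y)$ are vectors of norm at most one.
\end{lemma}
\begin{proof}
In the deterministic case, fix the transcripts of the $e$ links. There are at most $(2^{C+1}-1)^e\le4^{Ce}$ choices. Apply Lemma~\ref{lem:swap} to each component that remains after these links are deleted. It shows that the inputs with these transcripts and answer ``YES'' form a product set. Take $u_i$ and $v_i$ to be the indicators of its two sides.

In the quantum case, sending a qubit is the map $\sum_{\beta\in\{0,1\}}\langle\beta|\otimes|\beta\rangle$, with one factor on each side. So the accepting part of the final state is $\sum_\sigma(A_\sigma(x)\otimes B_\sigma(y))\psi$. Here $\psi$ is the purified initial state, $\sigma$ takes at most $2^{Ce}$ values, and all operators have norm at most one. The squared norm of this vector is
\[
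\sum_{\sigma,\sigma'}\big\langle(A_{\sigma'}^*A_\sigma\otimes I)\psi,\ (I\otimes B_\sigma^*B_{\sigma'})\psi\big\rangle.\qedhere
\]
\end{proof}

\subsection{Proof of the General Lower Bound}

For $T\subseteq[N]$, write $g_\theta^T(z)=\prod_{t\in T}g_\theta(z_t)$. Put $\kappa=2\mathrm eN/M\le1/4$. We first show that a fixed function has little correlation with the terms of degree between $d$ and $D$.

\begin{lemma}\label{lem:band}
Let $\mathcal A$ be a family of subsets of $[N]$ with sizes in $[d,D]$, where $d\ge1$. For every vector-valued $f\in L^2(\mu^N)$,
\[
\Big(\E_\theta\Big\|\E_{\mu^N}\Big[f\sum_{T\in\mathcal A}g_\theta^T\Big]\Big\|^2\Big)^{1/2}\le\sqrt{4\kappa^d/3}\ \|f\|_2 .
\]
\end{lemma}
\begin{proof}
The square of each side is a sum over real coordinates, so we may assume that $f$ is real-valued. Let $f=\sum_Tf_T$ be its orthogonal Hoeffding decomposition: $f_T$ depends only on the samples in $T$ and has mean zero in each of them. Since $\E_\mu g_\theta=0$, the function $g_\theta^T$ is orthogonal to $f_{T'}$ and to $g_{\theta'}^{T'}$ whenever $T'\ne T$. Put
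\[
f_j=\sum_{T\in\mathcal A,\,|T|=j}f_T,\qquad L_{\theta,j}=\sum_{|T|=j}g_\theta^T .
\]
The inner expectation in the lemma equals $\sum_{j=d}^D\langle f_j,L_{\theta,j}\rangle$. Also $\langle L_{\theta,j},L_{\theta',j}\rangle=\binom Nj\rho^j$. By Cauchy--Schwarz,
\[
\E_\theta\langle f_j,L_{\theta,j}\rangle^2=\big\langle f_j\otimes f_j,\ \E_\theta L_{\theta,j}\otimes L_{\theta,j}\big\rangle\le\|f_j\|_2^2\binom Nj(\E\rho^{2j})^{1/2}.
\]
Hardness gives $\binom Nj(\E\rho^{2j})^{1/2}\le(\mathrm eN/j)^j(2j/M)^j=\kappa^j$. So the left side of the lemma is at most
\[
\sum_{j=d}^D\kappa^{j/2}\|f_j\|_2\le\Big(\sum_{j\ge d}\kappa^j\Big)^{1/2}\|f\|_2\le\sqrt{4\kappa^d/3}\,\|f\|_2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the triangle inequality, we may fix the shared randomness. Order the machines along the path, and let $I_b$ be the set of samples held by the first $b$ machines. Put $d=D-s+1$ and
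\[
\mathcal A_b=\{T\subseteq I_b:\ |T\cap I_{b-1}|<d\le|T|\},\qquad G_{\theta,b}=\sum_{T\in\mathcal A_b}g_\theta^T .
\]
Sets in $\mathcal A_b$ have sizes in $[d,D]$, and at most $N$ of these families are nonempty. Every set of size at least $d$ has a unique first prefix $I_b$ in which it has at least $d$ elements, and its other elements are unrestricted. Therefore
\begin{equation}\label{eq:split}
\prod_{t=1}^N(1+g_\theta(z_t))=1+\sum_{1\le|T|<d}g_\theta^T+\sum_bG_{\theta,b}\prod_{t\notin I_b}(1+g_\theta(z_t)).
\end{equation}
Multiply by $F$ and take expectations under $\mu^N$. The left side becomes $a(\theta)$, and the first term on the right becomes $a_0$.

In the second term we may replace $F$ by $F-1/2$, because each $g_\theta^T$ has mean zero. By Lemma~\ref{lem:band}, this term has $L^2$ norm over $\theta$ at most $\frac12\sqrt{4\kappa/3}\le\sqrt{2N/M}$.

For the term indexed by $b$, apply Lemma~\ref{lem:factor} with $x=z_{I_b}$ and $e\le1$. The product over $t\notin I_b$ turns the law of $y$ into i.i.d.\ samples from $P_\theta$. So the term equals
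\[
\sum_i\big\langle\E_\mu[u_i(x)G_{\theta,b}(x)],\ \E_{P_\theta}[v_i(y)]\big\rangle .
\]
The second vector has norm at most one for every $\theta$. By Lemma~\ref{lem:band}, the $L^2$ norm of the whole term is at most $4^C\sqrt{4\kappa^d/3}\le4^C2^{1-d}=2^{2C+s-D}$. Summing over $b$ proves the first claim.

If $N\le M/200$, then $\sqrt{2N/M}\le1/10$. Advantage $1/4$ then forces $N2^{2C+s-D}\ge1/8$. For a tree, use the order from Lemma~\ref{lem:split}, for which $e\le H$.
\end{proof}

\subsection{Applications}\label{ssec:apps}

We apply the theorem to two families of problems.

\paragraph{Local problems.} Fix $k$ and a channel $Q(y\mid x)$ from $\{\pm1\}^k$ to a finite set. Let $\theta$ be uniform in $\{\pm1\}^n$. A sample consists of uniformly random distinct indices $i_1,\dots,i_k$ and a label $y\sim Q(\cdot\mid\theta_{i_1},\dots,\theta_{i_k})$. Under the null, $y$ is independent of the indices and has law $\bar Q=\E_xQ(\cdot\mid x)$. The problem has \emph{order} $r$ if, for uniform $x$, the label is independent of every set of $r-1$ coordinates of $x$.

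When $\bar Q$ is uniform, this is uniformity testing on a domain of size $\Theta(n^k)$. One example is Goldreich's generator~\cite{Gol00} on a random hypergraph, where $y=P(x)\in\{\pm1\}$ and $P$ has no Fourier coefficient of degree below $r$.

\paragraph{Non-Gaussian component analysis.} Fix a law $A$ on $\mathbb R$ with finite $\chi^2$-divergence $\chi$ from the standard Gaussian. The problem has \emph{order} $r$ if the first $r-1$ moments of $A$ are Gaussian. The null is $\mathcal N(0,I_n)$ and $\theta$ is a uniform unit vector. Under $P_\theta$, a sample has law $A$ along $\theta$ and is an independent standard Gaussian on $\theta^\perp$.

\begin{corollary}\label{cor:apps}
Fix a problem of either kind, of order $r\ge3$. Every classical or quantum path network with advantage at least $1/4$ satisfies
\[
C+s+\log N=\Omega\big(n\,(n/N)^{2/(r-2)}\big).
\]
\end{corollary}
\begin{proof}
Constants may depend on $k$, $r$ and $\chi$. We claim that $\|\rho\|_{2j}=O((j/n)^{r/2})$ for all $j\ge1$. Given this, the problem is $(M,D)$-hard for every $D$, with $M=\Theta(n^{r/2}D^{1-r/2})$. For $D=\lfloor c\,n(n/N)^{2/(r-2)}\rfloor$ and small $c$, we get $M\ge200N$. If $D<s$ there is nothing to prove, and otherwise Theorem~\ref{thm:main} applies.

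For non-Gaussian component analysis, $|\rho|\le\chi|\langle\theta,\theta'\rangle|^r$ by the correlation lemma of~\cite{DKS17}. The claim follows from $\|\langle\theta,\theta'\rangle\|_q\le\sqrt{q/n}$ for even $q$.

For a local problem, let
\[
X=\max\Big\{n^{-1/2},\ \tfrac1n\big|\textstyle\sum_i\theta_i\big|,\ \tfrac1n\big|\sum_i\theta'_i\big|,\ \tfrac1n\big|\sum_i\theta_i\theta'_i\big|\Big\}.
\]
Khintchine's inequality gives $\|X\|_q\le4\sqrt{q/n}$ for $q\ge2$. So it suffices to show that $|\rho|=O(X^r)$.

For each label $y$ with $\bar Q(y)>0$, the function $Q(y\mid x)/\bar Q(y)-1$ is bounded by $2^k$ and has no Fourier coefficient of degree below $r$. Hence $\rho$ is a combination, with bounded coefficients, of $O(1)$ averages $\E\prod_{l=1}^u\phi_l(i_l)$. Here $r\le u\le k$, the indices are distinct and uniform, and each $\phi_l(i)$ is $\theta_i$, $\theta'_i$ or $\theta_i\theta'_i$.

By inclusion-exclusion, the sum over distinct indices is a combination, with bounded coefficients, of the products $\prod_{B\in\pi}\sum_i\prod_{l\in B}\phi_l(i)$ over partitions $\pi$ of $[u]$. A block of size one contributes at most $nX$ in absolute value. A larger block $B$ contributes at most $n\le(nX)^{|B|}$. Dividing by the $\Theta(n^u)$ index tuples gives $O(X^u)=O(X^r)$.
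\end{proof}

\begin{corollary}
Let $P:\{\pm1\}^k\to\{0,1\}$ be a predicate whose satisfying assignments support a distribution with uniform pairwise marginals. Fix $0<\eps<1-\E P$, and allow negated variables. A $p$-pass algorithm with $m$ bits or qubits that distinguishes satisfiable instances on $n$ variables from instances of value at most $\E P+\eps$, with error $1/3$, has $pm=\Omega(n)$. This holds even for streams of $O(n)$ i.i.d.\ constraints.
\end{corollary}
\begin{proof}
Let the label $y$ be the negation pattern of a constraint. Choose it so that the coordinatewise product of $y$ and $x$ has the given distribution. This is a local problem of order $3$ with $\bar Q$ uniform, and under $P_\theta$ the assignment $\theta$ satisfies every constraint. Under the null with $N=\lceil n/\eps^2\rceil$, the value exceeds $\E P+\eps$ with probability at most $2^n\mathrm e^{-2n}$, by Hoeffding's inequality. Apply Lemma~\ref{lem:sim} and Corollary~\ref{cor:apps}.
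\end{proof}

Such a stream fits in $O(n\log n)$ bits, so for these instances Theorem~\ref{thm:main} determines the load up to a logarithmic factor.

\section{Communication and Memory Lower Bounds for Hyperplane Testing}\label{sec:hyper}

We now show that Theorem~\ref{thm:upper} is nearly optimal.

\begin{theorem}\label{thm:hyper}
If a classical tree network with $N$ samples and load $C$ has advantage $\alpha>0$ for hyperplane testing, then
\[
n=O\Big(\log(2N)\cdot\big(\sqrt C+\log(2N/\alpha)\big)\Big).
\]
\end{theorem}

For constant $\alpha$, this gives $\log(2N)=\Omega(n/\sqrt C)$ when $C\ge n$. It also gives $C=\Omega(n^2/\log^2(2N))$ when $N\le2^{c\sqrt n}$ for a small constant $c$.

Throughout the section we use the parameters
\[
\lambda=\lceil\log(24N/\alpha)\rceil,\quad\eta=2^{-\lambda},\quad B=4C+5,\quad k=\big\lceil\sqrt{B+\lambda+1}\,\big\rceil,\quad\Delta=5k+2\lambda+2 .
\]

\subsection{Cells and How to Merge Them}

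For a tuple $\Theta=(\theta_1,\dots,\theta_J)$ of vectors in $\F_2^n$, let $P_\Theta$ be uniform on their common orthogonal complement. We allow linearly dependent tuples. For a subspace $U$, we write $\Theta\perp U$ if all $\theta_i$ lie in $U^\perp$, and $\E_{\Theta\perp U}$ for the uniform average over such tuples.

Let $S$ be a nonempty set of values for some collection of samples. Write $\mu(S)$ and $P_\Theta(S)$ for its probability under i.i.d.\ sampling, and put
\[
\Lambda_S(\Theta)=P_\Theta(S)/\mu(S).
\]

\begin{definition}[Good Cell]
A \emph{cell} is such a set $S$ together with a subspace $V_S$. Its \emph{deficit} at a $J$-tuple $\Theta$ is
\[
\delta_S(\Theta)=\max\{0,\ 1-2^{-J\dim V_S}\Lambda_S(\Theta)\}.
\]
The cell is \emph{$(b,\eps)$-good} if $\dim V_S\le k$ and $\E_{\Theta\perp U}\,\delta_S(\Theta)\le\eps$ for every $J\ge1$ and every subspace $U\supseteq V_S$ with $J+\dim U\le b$.
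\end{definition}

The subspace $U$ accounts for what the rest of the network has learned about $\Theta$. The next lemma is the core of the proof.

\begin{lemma}[Merging]\label{lem:merge}
Let $b\ge1$ be an integer and let $\eps_1+\eps_2\le1/2$. Let $A$ be a disjoint union of products $S_1\times S_2$ over two disjoint collections of samples, where in each product $S_i$ is a $(b+\Delta,\eps_i)$-good cell. Then $A$ can be partitioned into $(b,\eps_1+\eps_2+\eta)$-good cells and a remainder of $\mu$-measure at most $\eta2^{-B}$.
\end{lemma}
\begin{proof}
Attach to each product the subspace $W=V_{S_1}+V_{S_2}$, which has dimension at most $2k$. Put $u=b+\Delta-3k$.

\emph{The partition.} Let $A'$ be the union of the products not yet used. If $\mu(A')\le\eta2^{-B}$, stop. Otherwise, choose a subspace $V$ of largest dimension such that the products in $A'$ with $V\subseteq W$ have total measure at least $2^{-u\dim V}\mu(A')$. The zero subspace always qualifies. Let $S$ be the union of these products, set $V_S=V$, and repeat.

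Fix one resulting cell $S$. Below, $\E_W$ and $\Prob_W$ refer to a product $S_1\times S_2\subseteq S$, with its subspace $W$, chosen with probability proportional to its measure. Thus $\Lambda_S=\E_W[\Lambda_{S_1}\Lambda_{S_2}]$. By construction,
\begin{equation}\label{eq:mass}
\mu(S)\ge2^{-\lambda-B-u\dim V}.
\end{equation}
By maximality, $\Prob_W[V'\subseteq W]\le2^{-u(\dim V'-\dim V)}$ for all $V'\supseteq V$. A subspace $U'\supseteq V$ contains at most $2^{i\dim U'}$ subspaces $V'\supseteq V$ of dimension $\dim V+i$. Hence
\begin{equation}\label{eq:spread}
\Prob_W[\dim(W\cap U')\ge\dim V+i]\le2^{(\dim U'-u)i}\qquad(i\ge1).
\end{equation}
Finally, $\dim V_{S_1}+\dim V_{S_2}\ge\dim W$ and deficits lie in $[0,1]$. So for every $J$ and $\Theta$,
\begin{equation}\label{eq:product}
\Lambda_{S_1}\Lambda_{S_2}\ge2^{J\dim W}\,\one[\Theta\perp W]\,(1-\delta_{S_1}-\delta_{S_2}).
\end{equation}

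\emph{The dimension is small.} Take $J=u+k$. Then $J+\dim W\le b+\Delta$, so the goodness of $S_1$ and $S_2$ applies with the subspace $W$. A uniform $\Theta\perp V$ satisfies $\Theta\perp W$ with probability $2^{-J(\dim W-\dim V)}$. By~\eqref{eq:product},
\[
\E_{\Theta\perp V}\Lambda_S(\Theta)\ge2^{J\dim V}(1-\eps_1-\eps_2)\ge2^{J\dim V-1}.
\]
Since $\mu(S)\Lambda_S(\Theta)$ is a probability, \eqref{eq:mass} gives $2^{k\dim V-\lambda-B-1}\le1$. Therefore $\dim V\le k$.

\emph{The deficit is small.} Now fix any $J\ge1$ and $U\supseteq V$ with $J+\dim U\le b$. Define
\[
Y_W(\Theta)=\one[W\cap U=V]\ 2^{J(\dim W-\dim V)}\ \one[\Theta\perp W],\qquad Z(\Theta)=\E_WY_W(\Theta).
\]
Use~\eqref{eq:product} for the products with $W\cap U=V$, and nonnegativity for the others. This gives $2^{-J\dim V}\Lambda_S\ge Z-\E_W[Y_W(\delta_{S_1}+\delta_{S_2})]$, and so
\begin{equation}\label{eq:deficit}
\delta_S\le|1-Z|+\E_W[Y_W(\delta_{S_1}+\delta_{S_2})].
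\end{equation}
If $W\cap U=V$, then $Y_W$ is the density of a uniform $\Theta\perp U+W$ with respect to a uniform $\Theta\perp U$. Also $J+\dim(U+W)\le b+\Delta$. So the last term of~\eqref{eq:deficit} has average at most $\eps_1+\eps_2$ over $\Theta\perp U$.

To bound the first term, put $\xi=2^{b+2k-u}=\eta^2/4$. By~\eqref{eq:spread},
\[
\E_{\Theta\perp U}Z=\Prob_W[W\cap U=V]\ge1-\xi .
\]
Let $W'$ be an independent copy of $W$, and let $U'=U+W'$. If $W\cap U=W'\cap U=V$, then
\[
\dim(U'+W)-\dim U=\dim W'-\dim V+\dim W-\dim(W\cap U').
\]
It follows that $\E_{\Theta\perp U}[Y_WY_{W'}]\le2^{J(\dim(W\cap U')-\dim V)}$ for all $W$ and $W'$. Fix $W'$ and apply~\eqref{eq:spread}, using $J+\dim U'\le b+2k$. We get
\[
\E_{\Theta\perp U}Z^2\le1+\sum_{i\ge1}\xi^i\le1+2\xi .
\]
Therefore $\E_{\Theta\perp U}(1-Z)^2\le4\xi=\eta^2$, and the first term of~\eqref{eq:deficit} has average at most $\eta$.
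\end{proof}

\subsection{Proof of the Hyperplane Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:hyper}]
Fix the shared randomness so that the advantage remains at least $\alpha$. Put $b_h=k+1+h\Delta$. We derive a contradiction from $b_H+\lambda\le n$. This suffices, since $b_H+\lambda=O(H(\sqrt C+\lambda))$.

Take the recursive splitting of Lemma~\ref{lem:split}. For each piece $I$, the variable $\tau_I$ takes at most $2\cdot2^{4(C+1)}=2^B$ values. For each value $\tau$ that occurs, let
\[
R_{I,\tau}=\{z_I:\ \tau_I(z)=\tau\}.
\]
Suppose that $I$ splits into $I_1$ and $I_2$. The pair $(\tau_{I_1},\tau_{I_2})$ determines $\tau_I$. By Lemma~\ref{lem:swap}, this pair is in turn determined by $\tau_I$ and $z_I$. By the same lemma applied to $I_1$ and $I_2$, the elements of $R_{I,\tau}$ that lead to a given pair $(\tau_1,\tau_2)$ form either the empty set or $R_{I_1,\tau_1}\times R_{I_2,\tau_2}$. So $R_{I,\tau}$ is a disjoint union of such products.

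Working upwards, we choose disjoint cells inside every $R_{I,\tau}$. If $I$ has depth $h$ and contains $t$ machines, they will have the following two properties.
\begin{enumerate}
\item[(a)] Every cell is $(b_h,(2t-1)\eta)$-good.
\item[(b)] For $z\sim\mu^N$, the probability that $z_I$ lies in no cell of $R_{I,\tau_I(z)}$ is at most $(t-1)\eta$.
\end{enumerate}

\emph{Single machines.} If the machine has no sample, there is one cell, with $V_S=\{0\}$ and $\Lambda_S=1$. Otherwise, make each value $x\in R_{I,\tau}$ a cell, with $V_S=\mathrm{span}(x)$. If $\Theta\perp V_S$ is linearly independent, then $\Lambda_S(\Theta)=2^J$ and the deficit is zero. A uniform $\Theta\perp U$ is dependent with probability at most $2^{J+\dim U-n}\le2^{b_H-n}\le\eta$. This proves (a), and (b) is trivial.

\emph{Larger pieces.} For each $\tau$, let $A\subseteq R_{I,\tau}$ be the union of all products of cells within the sets $R_{I_1,\tau_1}\times R_{I_2,\tau_2}$ above. Here $\eps_1+\eps_2=(2t-2)\eta\le1/2$, so Lemma~\ref{lem:merge} applies and gives (a). There are at most $2^B$ remainders, each of measure at most $\eta2^{-B}$. So the probability in (b) is at most $\eta$ plus the corresponding probabilities for $I_1$ and $I_2$. This gives (b).

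\emph{The whole tree.} Now $\tau$ is just the answer, and $t\le2N$. Let $\theta$ be uniform in $\F_2^n$, including zero. Apply (a) with $J=1$ and $U=V_S$. For every cell,
\[
\E_\theta\Lambda_S(\theta)\ge2^{-\dim V_S}\,\E_{\theta\perp V_S}\Lambda_S(\theta)\ge1-4N\eta .
\]
Sum over the cells and use (b). For each of the two answers,
\[
\E_\theta P_\theta(\text{answer})\ge\mu(\text{answer})-6N\eta .
\]
As there are only two answers, the two sides differ by at most $6N\eta$ in either direction once the error term is removed. That is, $|\E_\theta a(\theta)-a_0|\le6N\eta$. The value $\theta=0$ gives $P_\theta=\mu$ and has probability at most $1/2$. So the advantage is at most $12N\eta\le\alpha/2$, a contradiction.
\end{proof}

\begin{corollary}
There is a constant $c>0$ with the following property. Suppose that a classical tree network receives $N\le2^{c\sqrt n}$ samples $(a,\langle a,x\rangle)$, where $x$ and all the $a$ are independent and uniform in $\F_2^n$. If its root outputs $x$ with probability at least $1/2$, then $C=\Omega(n^2/\log^2(2N))$. In particular, a two-way read-write learner with $m$ bits of memory and $v$ visits per sample has $vm=\Omega(n^2/\log^2(2N))$.
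\end{corollary}
\begin{proof}
We build a hyperplane tester in dimension $n+1$. Attach four more machines near the root, subdividing a link if necessary, and send their samples to the root. This adds $O(n)$ to the load. Answer ``NO'' if the learner's output is consistent with all four samples.

Under the null this has probability $1/16$. Under the alternative, the last coordinate of $\theta$ is $1$ with probability at least $1/2$, and the samples are then labeled by a uniform parity. So the answer is ``NO'' with probability at least $1/4$. Theorem~\ref{thm:hyper} gives $C+O(n)=\Omega(n^2/\log^2(2N))$, and for small $c$ the $O(n)$ term can be dropped.
\end{proof}

\section{Conclusions and Future Directions}\label{sec:conc}

A bound on the traffic across each link suffices for strong testing lower bounds, however often the tester returns to its data. Several questions remain.

\paragraph{Beyond the Low-Degree Threshold}
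Theorem~\ref{thm:main} says nothing once a low-degree test succeeds. For uniformity and Max-Cut, memory lower bounds persist past that point~\cite{LL25,FMW25}. Is there a general criterion for interactive testers in this range?

\paragraph{Superlinear Bounds for Other Problems}
The proof of Theorem~\ref{thm:hyper} relies on subspaces and on classical transcripts. It would be interesting to obtain a similar bound for non-Gaussian component analysis, or for quantum networks.

\paragraph{Paths versus Trees}
The tester of Theorem~\ref{thm:upper} uses the branching of the tree. We do not know the optimal sample complexity of hyperplane testing on a path of load $C$.

\end{document}
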